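# OEDIPUS: Refuting a Search Space by Example

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that learns a conjunctive view from yes or no answers should notice when the intended view lies outside its search space. The accepted signal is the collapse of the version space. We determine how many questions it takes to produce that signal when only rows that exist in the database may be shown.

Suppose there are $n$ candidate predicates, and every conjunction of them mislabels at least an $\varepsilon$ fraction of the rows. On every database, $O(\min\{\sqrt{n/\varepsilon^3},\,n/\varepsilon\})$ questions force a collapse with probability 3/4. For fixed $\varepsilon\le 1/8$ the order $\sqrt n$ is optimal, even for an oracle that knows all the answers in advance. The exponents of $n$ and $\varepsilon$ are optimal even when false alarms are allowed. These bounds settle the label complexity of actively testing conjunctions under arbitrary distributions, up to logarithmic factors, whenever $\varepsilon\ge n^{-1+\Omega(1)}$.

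## 1. INTRODUCTION

Learning a view definition from examples begins with a guess about the language in which it can be written. The Sphinx system (Barbançon and Miranker, 2007) collects $n$ selection and join predicates and searches their conjunctions. It shows the user only examples grounded in the source data. A combination of features that no row exhibits is labeled *missing* and cannot be asked about.

Its designers regard failure as tolerable and a wrong view as intolerable. If the guess about the language was wrong, they expect the version space to become empty. However, a question on which the surviving queries disagree always leaves a survivor, so a learner that asks only such questions never collapses. A collapse has to be sought, and we ask what the search costs.

One can learn the view approximately and then check it, with $O(n/\varepsilon)$ questions. To our knowledge, all earlier methods that are sublinear in $n$ for arbitrary data distributions invent examples, which Sphinx forbids.

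We give a procedure, Oedipus, with three properties. First, it uses only existing rows and asks $O(\sqrt{n/\varepsilon^3})$ questions, whatever dependencies hold in the data. Second, it extends to richer languages, such as one arbitrary range condition per attribute. Third, it is close to optimal. If $\varepsilon=n^{-\beta}$ for a fixed $\beta>0$, the worst-case number of questions is
$$n^{\min\{1/2+3\beta/2,\;1+\beta\}+o(1)}.$$

Section 2 reviews earlier work and Section 3 gives an example. Section 4 defines the model. Section 5 presents the procedure and Section 6 its guarantees. Section 7 gives the lower bounds, and Section 8 discusses limitations. Proofs are in the Appendix.

## 2. RELATED WORK

### 2.1 Testing Conjunctions

Our question belongs to property testing (Goldreich, Goldwasser and Ron, 1998). With invented examples, an unknown distribution and constant $\varepsilon$, Dolev and Ron (2011) test conjunctions with $\tilde O(\sqrt n)$ queries. Chen and Xie (2016) show that $\tilde\Theta(n^{1/3})$ is the right order. With random examples alone, $\tilde\Omega(n)$ are needed (Chen, Fei and Patel, 2024). These lower bounds charge for every row drawn, whereas Sphinx reads unlabeled rows for free.

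Fischer et al. (2002) test monotonicity on any $n$-element partial order with $O(\sqrt{n/\varepsilon})$ queries. This is a special case of our problem: use the elements both as rows and as predicates, and let $x$ violate $j$ when $j\ge x$. There, two rows witness any inconsistency. In our setting every witness may need about $\sqrt n$ rows.

### 2.2 Active Testing

Balcan, Blais, Blum and Yang (2012) introduced active testing, in which labels may be requested only within an unlabeled sample. They test unions of intervals under any distribution and halfspaces under the Gaussian distribution, and they prove an $\Omega(\log n)$ bound for dictator functions. Alon, Hod and Weinstein (2016) study further classes under the uniform distribution. Chen, Ferreira Pinto, Harms and Servedio (2026) test conjunctions with logarithmically many samples, under a guarantee tied to the uniform distribution.

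For actively testing conjunctions under arbitrary distributions, we know of no earlier sublinear upper bound and no earlier polynomial lower bound.

### 2.3 Techniques

We use the closure algorithm (Helmbold, Sloan and Warmuth, 1990) and leave-one-out analysis (Haussler, Littlestone and Warmuth, 1994). Resampling among the violators of a first sample recalls Clarkson (1995).

Lemma 4 is an instance of moment matching, as used for support size estimation (Raskhodnikova et al., 2009) and bounded indistinguishability (Bogdanov et al., 2016). Its interpolation at squares follows Špalek (2008).

## 3. A VIEW OUTSIDE THE SEARCH SPACE

A user wants the products that have a top rating *or* ship overnight. She supplies row A of Table 1, from which the system generates two predicates.

| Row | Top rating | Overnight | Wanted |
|---|---|---|---|
| A | 1 | 1 | yes |
| B | 1 | 0 | yes |
| C | 0 | 1 | yes |
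| D | 0 | 0 | no |

*Table 1 – Convergence to a wrong view*

The answers on B and C each eliminate one predicate. The learner converges to the empty *Where* clause and stops. One more question, on D, would empty the version space.

Three rows cooperate in this contradiction. With many predicates, a negative row may violate hundreds of them, and each must be eliminated by some positive row. The difficulty is to find a suitable negative row and all its partners without learning the whole view.

## 4. SEARCH SPACES AND COLLAPSE

### 4.1 Pools and Views

**Definition:** *Pool*

A pool is a finite set $DM$ of rows (data mappings), with a known probability distribution $\mu$. The user has in mind an arbitrary set $U\subseteq DM$ of *positive* rows. The other rows are *negative*. A question reveals whether one row is positive.

**Definition:** *Plain search space*

Given predicates $\sigma_1,\dots,\sigma_n$, let $Z(x)\subseteq[n]$ index those that row $x$ violates. A query $T\subseteq[n]$ defines
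$$\mathrm{View}(T)=\{x: Z(x)\cap T=\emptyset\}.$$

This is the search space of Sphinx. Every system of sets $Z(x)$ arises from its default initialization. Use one table with $n$ binary columns, and take as initial example an all-zero row of weight zero.

**Definition:** *Search space of rank $v$*

Let $\mathcal F_1,\dots,\mathcal F_n$ be families of subsets of $DM$. Each contains $DM$, is closed under intersection, and has VC dimension at most $v$, where $v\ge1$. The views are the sets $F_1\cap\dots\cap F_n$ with $F_j\in\mathcal F_j$. Write $\mathrm{cl}_j(X)$ for the smallest member of $\mathcal F_j$ that contains $X$.

A plain space has rank 1: $\mathcal F_j$ consists of $DM$ and the set of rows satisfying $\sigma_j$. Allowing any range condition on each of $n$ attributes gives rank 2.

### 4.2 Collapse

The version space has *collapsed* when no view agrees with all the answers. The smallest view containing $X$ is $\bigcap_j\mathrm{cl}_j(X)$, which gives the following criterion.

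**Lemma 1:** Let $X$ be the set of rows answered positive. The version space has collapsed if and only if some row $y$ answered negative lies in $\bigcap_j\mathrm{cl}_j(X)$. In a plain space, this means $Z(y)\subseteq\bigcup_{x\in X}Z(x)$.

**Definition:** *Far, refuter, tester*

Let $0<\varepsilon\le1$. The set $U$ is *$\varepsilon$-far* if $\mu(U\triangle V)\ge\varepsilon$ for every view $V$.

- A *refuter* produces a collapse with probability at least 2/3 whenever $U$ is $\varepsilon$-far.
- A *tester* accepts each view, and rejects each $\varepsilon$-far set, with probability at least 2/3.

Both may be adaptive and randomized. A refuter is a tester that never raises a false alarm.

## 5. FORCING A COLLAPSE BY EXAMPLE

The parameters are a sample size $M$, a length bound $L$ and a probability $\theta$.

**Procedure 5.1 (Oedipus)**

*Step 1.* Draw $M$ independent rows from $\mu$ and ask about them. Let $X_0$ be the positive ones, and put $V_j=\mathrm{cl}_j(X_0)$.

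*Step 2.* Call a row *short* if it lies outside at most $L$ of the sets $V_j$. Let $O_j$ be the set of short rows outside $V_j$.

*Step 3.* Run $\lceil 6/\varepsilon\rceil$ independent trials. In a trial, draw $y$ from $\mu$ and ask about it. If it is positive, end the trial. Otherwise, for $j=1,\dots,n$, set $X=X_0$ and repeat the following while $y\notin\mathrm{cl}_j(X)$:

- With probability $\theta$, abandon the whole trial. Always abandon it if $\mu(O_j)=0$.
- Otherwise draw a row from $\mu$ conditioned on $O_j$, ask about it, and add it to $X$ if it is positive.

If all $n$ loops finish, report a collapse.

In a plain space, Step 1 eliminates the predicates that positive rows often violate. A trial then takes a negative row and attacks each remaining predicate that could explain it. It looks for a positive row violating that predicate, and it looks only among rows that violate few remaining predicates.

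## 6. CORRECTNESS

By Lemma 1, a reported collapse is always real. It remains to show that one is likely.

### 6.1 Sampling One Family

Lemma 2 bounds the positive weight that a random sample leaves outside a closure.

**Lemma 2:** Let $\rho$ be a distribution on $DM$, and let $X$ be the positive rows among $G$ independent draws from $\rho$. Put $e_j=\mathbb E\,\rho(U\setminus\mathrm{cl}_j(X))$.

(a) If $G=m$ is fixed, then $e_j\le v/(m+1)$.

(b) If $G$ is independent of the draws and $\Pr[G=m]=\theta(1-\theta)^m$ for $m\ge0$, with $\theta\le1/2$, then $e_j\le\varphi(\theta)$. Here $\varphi(\theta)=\theta$ for a plain space, and $\varphi(\theta)=2v\theta\ln(1/\theta)$ in general.

### 6.2 Success of a Trial

Lemma 3 is the central step. The random choices of a trial define a view, and the trial succeeds exactly when that view wrongly contains $y$. This view misses few positive rows. Since it is far from $U$, it must contain many negative rows.

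**Lemma 3:** Let $U$ be $\varepsilon$-far. Fix the outcome of Step 1, and let $\Delta$ be the weight of the positive rows that are not short. A trial reports a collapse with probability at least $\varepsilon-\Delta-L\varphi(\theta)$. Its expected number of questions is at most $1/\theta$.

### 6.3 Number of Questions

Theorem 1 balances the cost of Step 1 against the cost of the trials.

**Theorem 1:** On every pool there is a refuter, with success probability at least 3/4, whose number of questions is

(a) $O\big(\min\{\sqrt{n/\varepsilon^3},\ n/\varepsilon\}\big)$ for a plain search space;

(b) $O\big(v\sqrt{n\ln(env/\varepsilon)/\varepsilon^3}\big)$ for a search space of rank $v$.

For (a), $O(n/\varepsilon)$ unlabeled draws can replace knowledge of $\mu$, with success probability at least 2/3.

The last statement gives an active tester in the sense of Balcan et al. It also means that the Cartesian product of the source tables need only be sampled.

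## 7. LOWER BOUNDS

All spaces in this section are plain, and $\log$ has base 2. A construction with fewer than $n$ predicates is padded with predicates that always hold.

### 7.1 An Omniscient Oracle

The Sphinx experiments use as a baseline an oracle who knows the answers and picks the best examples. Theorem 2 shows that, for constant $\varepsilon$, Oedipus matches the oracle's worst case up to a constant factor.

**Theorem 2:** For all large $n$ there are a pool and a $1/8$-far set $U$ such that every set of answers causing a collapse contains at least $\sqrt n/2$ rows.

### 7.2 Hiding a Bit

A tester need not exhibit a contradiction, so Theorem 2 does not apply to it. To handle testers, we encode a bit in a block of predicates. Lemma 4 ensures that inspecting a small part of the block reveals almost nothing about the bit.

**Lemma 4:** Let $w,k\ge1$ and $N\ge80wk^2$ be integers, and let $\eta=1/(480wk)$. There are permutation-invariant distributions $\Xi_0,\Xi_1$ on subsets of $[N]$ such that:

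(a) a draw from $\Xi_1$ is never empty, and a draw from $\Xi_0$ is empty with probability at least $1-1/(4w)$;

(b) both have expected size at most 3;

(c) their restrictions to any fixed set of at most $\eta N$ positions are within total variation distance $2^{-k}$.

### 7.3 From Clauses to Pools

**Definition:** *Clause system*

A $(K,w,D,J,\alpha)$ clause system is a list of at most $DK$ nonempty subsets of $[K]$, called clauses, each of size at most $w$. It comes with two distributions, YES and NO, on vectors $u\in\{0,1\}^K$, satisfying:

- **(C1)** Under YES, with probability at least 0.99, every clause contains an index $i$ with $u_i=1$.
- **(C2)** Under NO, with probability at least 0.99, $u$ vanishes on at least $\alpha K$ pairwise disjoint clauses.
- **(C3)** The acceptance probabilities, under YES and NO, of any algorithm that reads fewer than $J$ bits of $u$ differ by at most 0.01.

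Lemma 5 turns such a system into a hard pool.

**Lemma 5:** There are absolute constants $c,C_0>0$ such that the following holds for large $n$. Suppose a $(K,w,D,J,\alpha)$ clause system exists, where $D$ is a power of two, $1\le J\le K$, $400/K\le\alpha\le1$, $K\ge C_0w\log n$, and
$$C_0K\log n\left(\frac KJ+w\log n+\frac{\log(2D)}{\alpha}\right)\le n.\tag{1}$$
Then, on some pool with $n$ predicates, every tester for $\varepsilon\le c\alpha/D$ asks at least $cKD/(w\log n)$ questions.

Lemma 6 supplies systems whose violated clauses are hard to locate.

**Lemma 6:** Fix $0<\gamma<1$. Let $h=\lceil2/\gamma\rceil$, $w=\lceil3\log n\rceil$ and $\alpha=(2w)^{-h-3}$. For large $n$ and every integer $1\le J\le n^{1-\gamma}$, there is a $(K,w,J,J,\alpha)$ clause system with $K=\lfloor\sqrt{nJ}/\log n\rfloor$.

### 7.4 Testers with False Alarms

Theorem 3 combines these lemmas.

**Theorem 3:** There is an absolute constant $\varepsilon_0>0$ with the following properties.

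(a) For $\varepsilon\le\varepsilon_0$, on some pool every tester asks $\Omega(\sqrt n/\log^{3/2}n)$ questions.

(b) For each $0<\gamma<1$ there is a constant $C$ such that, for large $n$ and $2^{-n^{\gamma/3}}\le\varepsilon\le\varepsilon_0$, on some pool every tester asks at least
$$\frac{\sqrt{n\,\min\{1/\varepsilon,\ n^{1-\gamma}\}}}{\varepsilon\,\log^Cn}$$
questions.

For $\varepsilon\ge n^{-1+\gamma}$, this matches Theorem 1(a) up to logarithmic factors. Letting $\gamma$ tend to zero gives the exponent announced in Section 1.

## 8. DISCUSSION

### 8.1 The Price of Missing Examples

Table 2 compares four ways of obtaining examples. Missing examples raise the exponent from 1/3 to 1/2, even if the system is given the whole unlabeled pool. Choosing among the existing rows still saves a factor of nearly $\sqrt n$ over random selection.

| Source of examples | Questions | Reference |
|---|---|---|
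| Random and invented rows | $\tilde\Theta(n^{1/3})$ | Chen and Xie (2016) |
| Existing rows, chosen by an oracle to force a collapse | $\Theta(\sqrt n)$ | Theorems 1 and 2 |
| Existing rows, chosen by a refuter | $\Theta(\sqrt n)$ | Theorems 1 and 2 |
| Random rows only | $\tilde\Theta(n)$ | Chen, Fei and Patel (2024) |

*Table 2 – Worst-case cost for a small constant $\varepsilon$. In the first and last lines the distribution is unknown.*

### 8.2 Limitations

The results are asymptotic, and we claim no saving for the few dozen predicates in the Sphinx experiments. Answers are assumed to be correct. We compare views as sets of data mappings, before projection.

Distance depends on $\mu$. A join is usually a tiny part of a Cartesian product, so one should put the weight on plausible rows. Theorem 1 permits any such choice.

Logarithmic gaps remain for testers and for nonconstant $\varepsilon$. For $2^{-n^{\gamma/3}}\le\varepsilon<n^{-1+\gamma}$, the bounds can differ by a further factor of $n^{\gamma/2}$.

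## 9. CONCLUSION

A conjunctive learner can converge without noticing that its language is inadequate. When every conjunction is wrong on a constant fraction of the data, $\Theta(\sqrt n)$ questions about real rows are sufficient, and in the worst case necessary, to expose the problem. This is about the square root of the cost of learning the view. The answers themselves form a proof that no query in the search space is correct.

## Appendix

We use two Chernoff bounds. A binomial variable of mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$. For $t\ge6m$, it is at least $t$ with probability at most $2^{-t}$.

### Proof of Lemma 2

(a) Draw $m+1$ rows. Call a draw *exposed* if it is positive and lies outside the closure of the other positive draws. The exposed rows are distinct. For any subset $A$ of them, $\mathrm{cl}_j(A)$ contains $A$ and no other exposed row. They are therefore shattered by $\mathcal F_j$, so there are at most $v$ of them. By symmetry, the last draw is exposed with probability at most $v/(m+1)$. This probability is $e_j$.

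(b) In general, part (a) gives
$$e_j\le v\sum_{m\ge0}\frac{\theta(1-\theta)^m}{m+1}=\frac{v\theta\ln(1/\theta)}{1-\theta}\le2v\theta\ln(1/\theta).$$
In a plain space, let $a$ be the $\rho$-weight of the positive rows that violate $\sigma_j$. The weight left outside the closure is $a$ if no such row is drawn, and 0 otherwise. Hence
$$e_j=a\sum_{m\ge0}\theta(1-\theta)^m(1-a)^m=\frac{a\theta}{a+\theta(1-a)}\le\theta.\qquad■$$

### Proof of Lemma 3

For each $j$, sample in advance all the coins and rows that loop $j$ could use, independently of $y$. Let $G_j$ be the number of coins before the first that orders abandonment. It has the law in Lemma 2(b), except that $G_j=0$ when $\mu(O_j)=0$.

Let $X_j$ be the positive rows among the first $G_j$ rows sampled for loop $j$. Put
$$W_j=\mathrm{cl}_j(X_0\cup X_j),\qquad W=\bigcap_jW_j.$$
Then $W$ is a view, and it is independent of $y$. Since closures are monotone, loop $j$, if reached, finishes exactly when $y\in W_j$. The trial therefore succeeds exactly when $y\in W\setminus U$. As $U$ is $\varepsilon$-far,
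$$\Pr[\text{success}]=\mathbb E\,\mu(W\setminus U)\ge\varepsilon-\mathbb E\,\mu(U\setminus W).$$

A short row outside $W_j$ belongs to $O_j$, because $V_j\subseteq W_j$. Apply Lemma 2(b) to $\mu$ conditioned on each $O_j$ of positive weight:
$$\mathbb E\,\mu(U\setminus W)\le\Delta+\sum_j\mu(O_j)\varphi(\theta)\le\Delta+L\varphi(\theta).$$
The last step holds because each row lies in at most $L$ of the sets $O_j$.

Finally, every question after the first is preceded by a coin that ends the trial with probability at least $\theta$. The expected number of questions is at most $1+(1-\theta)/\theta=1/\theta$. ■

### Proof of Theorem 1

Put $L=40nv/(\varepsilon M)$, and choose $\theta\le1/2$ with $L\varphi(\theta)\le\varepsilon/4$. A row that is not short lies outside more than $L$ of the $V_j$. Lemma 2(a) gives
$$\mathbb E\,\Delta\le\frac1L\sum_j\mathbb E\,\mu(U\setminus V_j)\le\frac{nv}{LM}=\frac\varepsilon{40}.$$
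So $\Delta\le\varepsilon/4$ with probability at least 9/10. In that case each trial succeeds with probability at least $\varepsilon/2$, and all trials fail with probability at most $e^{-3}<1/20$.

Stop Step 3 after $10\lceil6/\varepsilon\rceil/\theta$ questions. By Markov's inequality, this adds at most 1/10 to the failure probability. The procedure succeeds with probability at least 3/4 and asks $M+O(1/(\varepsilon\theta))$ questions.

**(a)** Take $v=1$, $M=\lceil\sqrt{n/\varepsilon^3}\rceil$ and $\theta=\varepsilon^2M/(160n)\le1/80$. Then $L\theta=\varepsilon/4$ and $1/(\varepsilon\theta)=O(M)$.

For the bound $O(n/\varepsilon)$, ask about random rows and maintain the most specific query consistent with the positive answers. Each draw is mislabeled by that query with probability at least $\varepsilon$. A mislabeled positive row removes a predicate, and a mislabeled negative row causes a collapse. The expected time to collapse is at most $(n+1)/\varepsilon$. Stop at four times that number.

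**(b)** Put
$$\Lambda=\ln(env/\varepsilon),\qquad M=\big\lceil v\sqrt{n\Lambda/\varepsilon^3}\big\rceil,\qquad\delta=\frac{\varepsilon}{8vL}=\frac{\varepsilon^2M}{320nv^2}.$$
Since $1\le\Lambda\le nv/\varepsilon$, we have $\delta\le1/160$ and $\ln(1/\delta)=O(\Lambda)$. The choice $\theta=\delta/(2\ln(1/\delta))$ gives $\theta\ln(1/\theta)\le\delta$, so $L\varphi(\theta)\le\varepsilon/4$. Moreover,
$$1/(\varepsilon\theta)=O\big(\Lambda nv^2/(\varepsilon^3M)\big)=O(M).$$

**Unknown $\mu$.** Draw $\lceil8(n+4)/\varepsilon\rceil$ unlabeled rows. By the Chernoff bound and a union bound over the $2^n$ queries, $U$ is $\varepsilon/2$-far under the empirical distribution, except with probability $e^{-4}<1/12$. Apply (a) to that distribution. ■

### Proof of Theorem 2

Choose an odd prime $p$ with $\sqrt n/2\le p\le\sqrt n$. The predicates are the points of the plane $\mathbb F_p^2$. The rows are its $p(p+1)$ lines, equally weighted, and a line violates exactly its own points. Let $U$ consist of the lines in half of the $p+1$ directions.

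A negative line has $p$ points, and each positive line contains only one of them. By Lemma 1, a collapse needs at least $p+1$ rows.

To show that $U$ is far, let $T$ be any query. If $|T|<p/2$, then $T$ misses more than half the lines in each negative direction. Its error is at least 1/4.

Otherwise, choose $t=(p+1)/2$ points of $T$. They have $t^2$ incidences with positive lines. Each pair of points lies on one line, and $r-\binom r2\le1$ for every $r\ge1$. The number of positive lines meeting $T$ is therefore at least
$$t^2-\binom t2=\frac{(p+1)(p+3)}8.$$
These lines lie outside $\mathrm{View}(T)$, so the error is at least 1/8. ■

### Proof of Lemma 4

Let $b=20w$ and $I=\{1,b\}\cup\{4bj^2:1\le j\le k\}$. For every polynomial $f$ of degree at most $k$, Lagrange interpolation gives
$$f(0)=\sum_{x\in I}\lambda_xf(x),\qquad\lambda_x=\prod_{x'\in I\setminus\{x\}}\frac{x'}{x'-x}.\tag{2}$$
Clearly $\lambda_1>0$. Wallis's product gives
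$$b|\lambda_b|=\frac b{b-1}\prod_{j\le k}\frac{4j^2}{4j^2-1}\le\frac{20}{19}\cdot\frac\pi2.$$
For $x=4bj^2$, we use the identity
$$\prod_{i\le k,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le2.$$
It gives $x|\lambda_x|\le\frac{80}{79}\cdot\frac2{4j^2-1}$. Since $\sum_j1/(4j^2-1)\le1/2$, we obtain $\sum_{x\ne1}x|\lambda_x|<3$.

Let $\nu=\sum_{\lambda_x<0}|\lambda_x|$, so that $\nu\le3/b<1/(4w)$. Define two distributions on the integers:

- $\xi_1$ puts mass $\lambda_x/(1+\nu)$ on each $x$ with $\lambda_x>0$.
- $\xi_0$ puts mass $1/(1+\nu)$ on 0, and mass $|\lambda_x|/(1+\nu)$ on each $x$ with $\lambda_x<0$.

By (2), both have total mass 1, and their first $k$ moments agree. Their common mean, computed from $\xi_0$, is at most 3. Let $\Xi_i$ be a uniform $s$-subset of $[N]$, with $s$ drawn from $\xi_i$. This gives (a) and (b).

For (c), put $m=4bk^2=80wk^2$. Generate the subset by choosing a uniform $m$-subset $A$ of $[N]$, and then a uniform $s$-subset of $A$. Suppose $A$ contains at most $k$ of the fixed positions. The probability of each pattern on those positions is then a polynomial in $s$ of degree at most $k$, so it has the same mean under $\xi_0$ and $\xi_1$. The opposite case has probability at most
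$$\binom m{k+1}\eta^{k+1}\le(e/6)^{k+1}\le2^{-k}.\qquad■$$

### Proof of Lemma 5

Let $C_1$ be a large absolute constant, and choose $C_0$ large in terms of $C_1$. Put
$$k=\lceil\log(100n)\rceil,\qquad\eta=\frac1{480wk},\qquad q=\Big\lfloor\frac{\eta K}4\Big\rfloor,$$
$$N=\Big\lceil\frac{K\log n}J\Big\rceil+2000wk^2,\qquad P=\Big\lceil\frac{C_1K\log n}\alpha\Big\rceil.$$
The hypotheses give $q\ge\eta K/8$, $P\le n$ and $KN+2P\log D\le n$.

**Probes.** Call the elements of $[K]\times[N]$ *cells*, and the sets $\{i\}\times[N]$ *blocks*. We claim there are sets of cells $B_1,\dots,B_P$, called *probes*, with two properties.

- **(P1)** For all disjoint sets of cells $T,X$ with $|T|\le300K$ and $|X|=\lceil\alpha K/4\rceil$, at least $\alpha P/20000$ probes avoid $T$ and meet $X$.
- **(P2)** For any $q$ probes, fewer than $J$ blocks have more than $\eta N$ cells in their union.

Put each cell in each probe independently with probability $1/(600K)$.

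A given probe avoids $T$ with probability at least 1/2. Independently, it meets $X$ with probability at least $\alpha/4800$. Thus (P1) fails for a given pair with probability at most $e^{-\alpha P/80000}$. There are at most $(n+1)^{301K}$ pairs, so for large $C_1$ the total failure probability is $o(1)$.

Now fix $q$ probes and $J$ blocks. The number of covered cells in those blocks is binomial, with mean at most $\eta NJ/6$. It reaches $\eta NJ$ with probability at most $2^{-\eta NJ}$. We have $\eta NJ\ge4(q+J)\log n$, and there are at most $n^{q+J}$ choices. So (P2) also fails with probability $o(1)$. Fix probes with both properties.

**The pool.** The predicates are the cells, together with the triples $(t,r,\beta)\in[P]\times[\log D]\times\{0,1\}$. There are two kinds of rows.

- For each clause $S$, a *clause row* violates exactly $S\times[N]$. These rows share weight 1/2 equally.
- For each $t\in[P]$ and $z\in\{0,1\}^{\log D}$, the row $(t,z)$ violates $B_t$ and the triples $(t,r,z_r)$. It has weight $1/(2PD)$.

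**The labels.** Draw $u$ from YES or NO. Independently for each $i$, draw a subset of block $i$ from $\Xi_{u_i}$, and let $T$ be the union of these subsets. Draw independent uniform *addresses* $a_t\in\{0,1\}^{\log D}$. Set
$$U=\{(t,a_t):B_t\cap T=\emptyset\}.$$
In particular, every clause row is negative.

**Under YES, $U$ is a view with probability at least 0.99.** In the event of (C1), Lemma 4(a) shows that every clause row violates a cell of $T$. Then $U$ is the view of the query consisting of $T$ and all triples $(t,r,1-a_{t,r})$.

**Under NO, $U$ is far with probability at least 0.97.** Markov's inequality gives $|T|\le300K$ with probability at least 0.99. In the event of (C2), there are at least $\alpha K\ge400$ disjoint clauses on which $u$ vanishes. Their rows avoid $T$ independently, each with probability at least 3/4. By Chebyshev's inequality, at least $\alpha K/2$ of them do so with probability at least 0.99.

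Assume these three events, and consider any query. If its view contains at least half of the clause rows just found, its error is at least $\alpha/(8D)$. Otherwise the query contains at least $\lceil\alpha K/4\rceil$ cells outside $T$, one from each excluded row. By (P1), its view then omits positive rows of weight at least $\alpha/(40000D)$. So $U$ is $c\alpha/D$-far, provided $c\le1/40000$.

**Few probes are opened.** Suppose a tester asks at most $Q\le qD/400$ questions, without repetitions. Say that it *opens* probe $t$ when it asks about $(t,a_t)$. Given $u$, $T$ and the past, the address of an unopened probe is uniform over its untried values.

A question on an unopened probe with fewer than $D/2$ earlier tries opens it with probability at most $2/D$. At most $2Q/D$ probes receive $D/2$ tries or more. The expected number of opened probes is therefore at most $4Q/D\le q/100$.

Stop the tester just before it opens more than $q$ probes. This changes its acceptance probability by at most 0.01 under each distribution.

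**Few bits are read.** The stopped tester can be run by a simulator that chooses the addresses itself. When a probe is opened, the simulator inspects its cells for membership in $T$. Every other question is answered no. By (P2), whatever the inspections reveal, fewer than $J$ blocks have more than $\eta N$ cells inspected.

Given $u$, the blocks are independent and their laws are permutation-invariant. The results of successive inspections of new cells in block $i$ can therefore be read, in order, from the indicator vector of one draw from $\Xi_{u_i}$.

Modify this vector as follows. Draw its first $\lfloor\eta N\rfloor$ entries as under $\Xi_1$. Draw the rest from $\Xi_{u_i}$ conditioned on those entries, or arbitrarily if that condition has probability zero. By Lemma 4(c), modifying all blocks changes the acceptance probability by at most $K2^{-k}\le0.01$ under each distribution.

The modified simulator needs $u_i$ only when more than $\eta N$ cells of block $i$ are inspected. It reads fewer than $J$ bits, so (C3) applies. The acceptance probabilities of the original tester under YES and NO thus differ by at most 0.05. But they are at least 0.66 and at most $1/3+0.03$, respectively. This contradiction shows that
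$$Q>qD/400\ge cKD/(w\log n)$$
for a small enough $c$. ■

### Proof of Lemma 6

Choose $JK$ independent uniform $w$-subsets of $[K]$ as clauses. With probability $1-o(1)$ they satisfy two properties.

- **(Q1)** Each index lies in at most $6wJ$ clauses.
- **(Q2)** For each set of $J$ indices, at most $wJ$ clauses contain more than $h$ of them.

For (Q1), the mean is $wJ$, and the total failure probability is at most $K2^{-6wJ}$. For (Q2), the mean is at most
$$JK(wJ/K)^{h+1}=wJ\cdot J(wJ/K)^h.$$
Since $J/K=O(n^{-\gamma/2}\log n)$, $h\gamma/2\ge1$ and $J\le n^{1-\gamma}$, this is at most $wJ/6$ for large $n$. The total failure probability is at most $n^J2^{-wJ}\le n^{-2}$. Fix clauses with both properties.

Let YES be uniform. Then (C1) holds, because $JK2^{-w}\le1/n$.

To define NO, take a field of characteristic 2 whose size is between $w$ and $2w$. Evaluate a uniform polynomial of degree less than $h$ at $w$ fixed distinct points, and apply a fixed nonzero $\mathbb F_2$-linear functional to each value. Any $h$ bits of the resulting word are independent and uniform. The word is zero with probability $\zeta\ge(2w)^{-h}$.

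Give each clause an independent such word. Independently, make each clause *active* with probability $\tau=1/(w^3J)$. Call a clause *special* if it is active and meets no other active clause. Set $u$ equal to its word on each special clause, and fill all remaining bits uniformly.

**(C2).** The number of active clauses with a zero word is binomial, with mean $m=K\zeta/w^3\to\infty$. It is at least $3m/4$ with probability $1-o(1)$. By (Q1), the expected number of these clauses that are not special is at most $m\cdot6w^2J\tau=6m/w$. By Markov's inequality, at most $m/4$ of them fail to be special, with probability $1-o(1)$. This leaves at least $m/2\ge\alpha K$ disjoint clauses on which $u$ vanishes.

**(C3).** It suffices to consider a deterministic decision tree. Condition on the set of active clauses. A path that reads at most $h$ bits of each active clause has the same probability under YES and NO.

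The gap in acceptance probability is therefore at most the probability that a run on a uniform $u$ reads more than $h$ bits of some active clause. That run is independent of the active set. By (Q2), the probability is at most $wJ\tau=1/w^2\le0.01$. ■

### Proof of Theorem 3

Put $\varepsilon_0=c$.

**(a)** Let $K=\lfloor\sqrt{n/(2C_0\log n)}\rfloor$, and use the $K$ singletons as clauses. Let YES be the all-one vector and NO the all-zero vector. This is a $(K,1,1,1,1)$ clause system, since an algorithm that reads no bit cannot distinguish them. The hypotheses of Lemma 5 hold for large $n$, and it gives the bound $cK/\log n$.

**(b)** Take $h,w,\alpha$ from Lemma 6. Both $w$ and $1/\alpha$ are at most a fixed power of $\log n$. If $\varepsilon>c\alpha$, the claim follows from (a) by enlarging $C$.

Otherwise, let $D$ be the largest power of two not exceeding $c\alpha/\varepsilon$, and let $J=\min\{D,\lfloor n^{1-\gamma}\rfloor\}$. As $J\le D$, Lemma 6 gives a $(K,w,D,J,\alpha)$ clause system. We have
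$$\frac{K^2\log n}J\le\frac n{\log n},\qquad K\le n^{1-\gamma/2},\qquad\log D\le n^{\gamma/3}.$$
The left side of (1) is therefore $o(n)$. The other hypotheses of Lemma 5 hold because $J=o(K)$ and $K\ge\lfloor\sqrt n/\log n\rfloor$. That lemma gives
$$\frac{cKD}{w\log n}\ \ge\ \frac{\sqrt{n\min\{1/\varepsilon,\ n^{1-\gamma}\}}}{\varepsilon\log^Cn}$$
for a constant $C$ depending only on $\gamma$. ■
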